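# Short Proofs for Atomic Rule Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic rule refinement, due to Tishkovsky and Schmidt, lowers the branching of a tableau rule by turning negated atomic conclusions into premises. Its known justification goes through a general refinement theorem. We give two short proofs that avoid this theorem, both assuming that the moved conclusions contain no new terms. The first needs no induction. It applies, under the purely syntactic refinement condition, to every constructively complete calculus in which negated atoms serve only to close branches. The second covers the original, guarded condition for calculi generated in the tableau synthesis framework. Examples show that the result fails without such assumptions.

## 1 Introduction

The cost of a tableau derivation depends heavily on how often it branches. A common remedy is to delay a branching rule until one of its alternatives is already refuted. Soundness survives this change, but completeness has to be established again.

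Schmidt and Tishkovsky [7] study this operation, called rule refinement, for calculi generated from semantic specifications. In [8] they single out *atomic* rule refinement, in which the removed alternative consists of negated atoms. Their main result, Theorem 5 of [8] with its Corollary 2, says that an open branch of the refined calculus is still true in the structure read off from it. They reduce the atomic condition to a general refinement condition and invoke Theorem 6.1 of [7]. That theorem in turn rests on the inductive completeness argument for generated calculi.

There is a more direct explanation. An open branch of the refined calculus is a branch of the original calculus on which some applications of one rule are still pending. Carry them out, always choosing the removed alternative. This adds only negations of atoms absent from the branch, so nothing closes and the associated structure does not change. The assumed completeness of the original calculus then gives the result.

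The statement printed in [8] allows any sound and constructively complete calculus. In that generality it is false (Section 6). We prove two versions, both assuming that the terms of the moved literals occur on the branch. The proof in [8] uses this assumption tacitly.

- Theorem 1 is proved by the argument just described. It holds for any constructively complete calculus in which negated atoms trigger only the default closure rules. It uses the syntactic form of the refinement condition, which is the form checked in every application in [8].
- Theorem 2 is the theorem of [8] with the hypotheses its proof there needs. The calculus is generated, as Theorem 6.1 of [7] requires, and the refinement condition is imposed only on formulae already known to be reflected. The proof is a single minimal counterexample argument.

The two proofs share a two-line lemma and are otherwise independent. Neither uses a theorem of [7] or [8].

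Section 2 introduces a running example and Section 3 the framework. Section 4 recalls rule refinement. The results are stated in Section 5, their assumptions are examined in Section 6, and they are applied in Section 7. Section 8 discusses related work. The proofs are in the Appendix.

## 2 The logic $K_m$

The multi-modal logic $K_m$ has relational constants $a_1,\dots,a_m$. Its formulae are built from propositional variables by $\neg$, $\vee$ and the boxes $[a_i]$. The semantics is written in first-order logic, where $\nu(p,x)$ says that $p$ holds at $x$, and $\nu(r,x,y)$ says that $y$ is an $r$-successor of $x$. The box is defined by
$$\forall x\,\bigl(\nu([r]p,x)\leftrightarrow\forall y\,(\nu(r,x,y)\to\nu(p,y))\bigr).$$
The implication from left to right yields the first rule below, and refinement turns it into the second.
$$\frac{\nu([r]p,x)}{\neg\nu(r,x,y)\ \mid\ \nu(p,y)}\qquad\qquad\frac{\nu([r]p,x)\quad\nu(r,x,y)}{\nu(p,y)}$$

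## 3 Tableau synthesis framework

We recall the definitions of [7, 8] and fix our conventions.

**Languages.** A logic $L$ has a countable many-sorted propositional language $\mathcal L$. Its formulae are terms of a first-order language $\mathsf{FO}(L)$. This language also has a domain sort, function symbols into that sort, predicate symbols on it including $\approx$, and the predicates $\nu$. Each connective has a defining formula in $\mathsf{FO}(L)$, as in Section 2.

The literals $\nu(E,\bar t)$ and $\neg\nu(E,\bar t)$ are said to be *about* $E$. An *$\mathcal L$-atom* is a formula $P(\bar t)$, $t\approx t'$, or $\nu(p,\bar t)$ with $p$ atomic. Its domain terms are arbitrary.

**Calculi.** A rule has the form $X_0/X_1\mid\dots\mid X_m$, where the set $X_0$ of *premises* and the *denominators* $X_1,\dots,X_m$ are finite sets of literals. If $m=0$ it is a closure rule. Every calculus contains the default closure rules $\xi,\neg\xi/\bot$. It also contains the equality rules, which add $t\approx t$ for terms on the branch and replace equals by equals in unnegated literals. These default rules are never refined.

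An *instance* of a rule on a set $\mathcal B$ of literals is given by a substitution $\theta$. It maps domain variables to terms occurring in $\mathcal B$. It maps $\mathcal L$-variables to formulae, called the *parameters* of the instance, from a set $\mathcal F$. This set is fixed with the input and contains all formulae that occur in derivations from it. One may always take $\mathcal F=\mathcal L$. These restrictions take the place of the bookkeeping premises $u\approx u$ of [7], which [8] also omits. The instance is *active* on $\mathcal B$ if $X_0\theta\subseteq\mathcal B$.

For an input set $N$, a derivation of a branch starts from $\{\nu(E,\bar a)\mid E\in N\}$, with fresh constants $\bar a$. Each step adds one denominator of an active instance, and the *branch* is the set of all literals obtained. As in [8], the order and repetition of steps are unrestricted. By an *open branch* we mean an open branch of a fully expanded tableau. This is a branch that contains a denominator of every instance active on it. In particular, no instance of a closure rule is active on it.

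**The structure of a branch.** An open branch $\mathcal B$ determines a structure $\mathcal I(\mathcal B)$. Its elements are the classes of the domain terms of $\mathcal B$ modulo the equations in $\mathcal B$. Each such term denotes its class, and the remaining function values are chosen in some fixed way. Predicates and atomic formulae are interpreted by the $\mathcal L$-atoms in $\mathcal B$, and compound formulae by the definitions of the connectives. The construction and the equality rules give the following.

- **(I1)** An $\mathcal L$-atom whose domain terms occur in $\mathcal B$ is true in $\mathcal I(\mathcal B)$ iff it belongs to $\mathcal B$.
- **(I2)** $\mathcal I(\mathcal B)$ depends only on the domain terms occurring in $\mathcal B$ and the unnegated literals of $\mathcal B$.

A formula $E$ is *reflected* in $\mathcal I(\mathcal B)$ if all literals of $\mathcal B$ about $E$ are true there. The branch is *reflected* if all its literals are true there. A calculus is *constructively complete* for $L$ if, for every open branch $\mathcal B$, the structure $\mathcal I(\mathcal B)$ is an $L$-model reflecting $\mathcal B$.

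**Generated calculi.** A normalised semantic specification has two kinds of sentences.

- A *decomposition sentence* has the form $\forall\bar x\,(\lambda\to\phi)$. Here $\lambda$ is $\nu(F,\bar x)$ or $\neg\nu(F,\bar x)$, and the $\mathcal L$-variables of $\phi$ occur in $F$. These sentences describe the connectives, and we take $F$ to be compound.
- A *background sentence* is a sentence $\phi$ in which all $\mathcal L$-formulae are atomic.

Each sentence generates a rule. Its premise is $\lambda$ in the first case, and it has no premise in the second. Its denominators are the disjuncts of a disjunctive normal form of the Skolemised $\phi$. Since a Skolem form implies the original formula, we have:

- **(G1)** If an instance of $\phi$ is false in a structure, the remaining domain variables of the rule can be given values so that every denominator contains a false literal.

A *generated calculus* consists of the default rules and the rules generated from a specification that is *well-defined* in the sense of [7, Section 3]. All we need from that definition is a well-founded strict ordering $\prec$ on $\mathcal L$ with two properties.

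- **(G2)** In an instance $\lambda\to\phi$ of a decomposition sentence with $\lambda$ about $E$, the parameters and all $\mathcal L$-formulae in $\phi$ are below $E$.
- **(G3)** Let a literal $\lambda$ about a compound formula $E$ be false in a structure satisfying the definitions of the connectives. Then some $\phi$ is false there such that either $\lambda\to\phi$ is an instance of a decomposition sentence, or $\phi$ is an instance of a background sentence with all its $\mathcal L$-formulae below $E$.

These are conditions (wd2) and (wd3) of [7], the latter in contrapositive form. To cover the parameters in (G2), we have enlarged the ordering of [7] by the proper subformula relation. It stays well-founded, because in a descending chain any subformula steps following a step of the old ordering can be absorbed into that step.

For generated calculi, $\mathcal F$ is taken to be closed downwards under $\prec$. For the usual specifications, the least choice consists of the subformulae of the input and the constants of the specification.

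## 4 Existing refinement

Let $\rho=X_0/X_1\mid\dots\mid X_m$ be a rule of a calculus $T_L$, with $m\ge1$ and $X_1=\{\psi_1,\dots,\psi_k\}$. The calculus $\mathsf{ref}(\rho,T_L)$ has, in place of $\rho$, the rules
$$\rho_j=\frac{X_0\cup\{{\sim}\psi_j\}}{X_2\mid\dots\mid X_m}\qquad(j=1,\dots,k),$$
where ${\sim}\psi$ is the complement of $\psi$. We count all variables of $\rho$ as variables of each $\rho_j$. Refinement preserves soundness, since $\rho_j$ is simulated by applying $\rho$ and closing the first branch.

For an open branch $\mathcal B$ of $\mathsf{ref}(\rho,T_L)$, the hypothesis of Theorem 5 of [8] is the following.

> **Atomic rule refinement condition.** For every instance $\theta$ of $\rho$ that is active on $\mathcal B$ and whose parameters are reflected in $\mathcal I(\mathcal B)$, the set $X_1\theta$ consists of negated $\mathcal L$-atoms.

In [8] the parameters are drawn from an arbitrary set of reflected formulae from the branch. This is the same requirement, with the formulae from the branch understood as the members of $\mathcal F$.

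We call the restriction to reflected parameters the *guard*. The *syntactic condition* is the condition with the guard deleted. On a reflected branch the two coincide.

## 5 Atomic rule refinement

The proof in [8] evaluates $X_1\theta$ in $\mathcal I(\mathcal B)$ by means of (I1). This presupposes the following.

> **Term condition.** For every instance $\theta$ of $\rho$ that is active on $\mathcal B$, the domain terms of $X_1\theta$ occur in $\mathcal B$.

It holds automatically if all domain terms in $X_1$ are variables.

An instance of $\rho$ is *pending* on $\mathcal B$ if it is active but none of its denominators is contained in $\mathcal B$. Both proofs use the following fact about such instances.

**Lemma 1.** *Let $\theta$ be pending on an open branch $\mathcal B$ of $\mathsf{ref}(\rho,T_L)$. If $\neg\xi\in X_1\theta$, then $\xi\notin\mathcal B$.*

We say that *negated atoms are passive* in a calculus if only the default closure rules have instances with a negated $\mathcal L$-atom as a premise. This is so in every generated calculus, where all other negated premises are about compound formulae.

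**Theorem 1.** *Let $T_L$ be constructively complete for $L$, with passive negated atoms. Let $\mathcal B$ be an open branch of $\mathsf{ref}(\rho,T_L)$ satisfying the syntactic condition and the term condition. Then $\mathcal I(\mathcal B)$ is an $L$-model reflecting $\mathcal B$.*

For generated calculi the guard can be kept.

**Theorem 2.** *Let $T_L$ be a generated calculus. Let $\mathcal B$ be an open branch of $\mathsf{ref}(\rho,T_L)$ satisfying the atomic rule refinement condition and the term condition. Then $\mathcal B$ is reflected in $\mathcal I(\mathcal B)$.*

**Corollary 1.** *Let $T_L$ be constructively complete for $L$. If the assumptions of Theorem 1, or those of Theorem 2, hold for every open branch of $\mathsf{ref}(\rho,T_L)$, then $\mathsf{ref}(\rho,T_L)$ is constructively complete for $L$.*

## 6 Limits of atomic rule refinement

Each of the following examples satisfies the hypotheses of Theorem 5 as printed in [8] and violates its conclusion. We start from the generated calculus for classical logic with $\neg$ and $\vee$, and take $\mathcal F=\mathcal L$. The modified calculi are clearly sound. They are constructively complete because their open branches satisfy the usual Hintikka conditions. We omit $a\approx a$ when listing branches.

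**Example 1 (passivity is needed in Theorem 1).** Replace the rule for $\nu(p\vee q,x)$ by two rules in the style of KE [3]:
$$\rho=\frac{\nu(p\vee q,x)}{\neg\nu(p,x)\mid\nu(p,x)}\qquad\qquad\frac{\nu(p\vee q,x)\quad\neg\nu(p,x)}{\nu(q,x)}.$$
After refinement of $\rho$, the set $\mathcal B=\{\nu(p\vee q,a)\}$, with $p$ and $q$ atomic, is an open branch. It satisfies the syntactic condition and the term condition. But $p$ and $q$ are false in $\mathcal I(\mathcal B)$, so $\mathcal B$ is not reflected.

**Example 2 (the guard cannot be added to Theorem 1).** Replace the same rule instead by
$$\rho=\frac{\nu(p,x)}{\nu(\neg\neg p,x)}\qquad\qquad\frac{\nu(\neg\neg(p\vee q),x)}{\nu(p,x)\mid\nu(q,x)}.$$
Negated atoms are passive. After refinement, the unreflected branch of Example 1 is again open and satisfies the term condition. The only active instance of $\rho$ has the unreflected parameter $p\vee q$, so the guarded condition holds vacuously.

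**Example 3 (the term condition is needed in both theorems).** Add the universal modality, defined by $\nu(Ap,x)\leftrightarrow\forall y\,\nu(p,y)$. The generated calculus contains
$$\rho=\neg\nu(Ap,x)\,/\,\neg\nu(p,f(p,x)),$$
which refinement turns into a closure rule. The input $\{p,\neg Ap\}$, with $p$ atomic, then has the open branch
$$\{\nu(p,a),\ \nu(\neg Ap,a),\ \neg\nu(Ap,a)\}.$$
The syntactic condition holds. However, the structure has a single element and $p$ holds at it. So $Ap$ is true and the branch is not reflected.

## 7 Refinement for boxes and frame conditions

All relations of $K_m$ are atomic. The denominator $\{\neg\nu(r,x,y)\}$ of the box rule therefore satisfies the syntactic condition and the term condition on every branch. Corollary 1 justifies the refinement shown in Section 2.

Moving negated literals creates only unnegated premises, so negated atoms stay passive. Theorem 1 can thus be applied repeatedly, although the intermediate calculi are no longer generated. For instance, two steps turn the generated transitivity rule into its usual form:
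$$\frac{}{\neg\nu(r,x,y)\mid\neg\nu(r,y,z)\mid\nu(r,x,z)}\qquad\text{becomes}\qquad\frac{\nu(r,x,y)\quad\nu(r,y,z)}{\nu(r,x,z)}.$$

In the immediate predecessor example of [8], some moved literals contain a Skolem term $g(r,x)$. The term condition still holds, because the premise-free rule with conclusion $\nu(r,g(r,x),x)$ puts the required terms on every open branch.

## 8 Concluding remarks

Under the assumptions of Theorem 1, atomic refinement merely leaves out negative literals that no rule would use. The completeness of the original calculus can therefore be used as it stands, without reference to an ordering, a background theory or Skolemisation. The guard does require more information about the calculus, as Example 2 shows. For generated calculi, one application of (G3) supplies it.

Atomic rule refinement is due to Tishkovsky and Schmidt [8], who later published it in [9]. Our comments on its formulation refer to the text of [8]. Lemma 1 isolates the observation made in their proof. The structure $\mathcal I(\mathcal B)$, and the use of well-definedness to establish reflection, come from [7]. The proof of Theorem 2 condenses that use into a minimal counterexample argument of the kind familiar from Bachmair and Ganzinger [1].

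Reading a model off a saturated set goes back to Hintikka [4]. Treating underived atoms as false is the standard idea behind positive hyperresolution [6], SATCHMO [5] and hyper tableaux [2]. The proof of Theorem 1 uses this idea to turn a refined branch back into a branch of the original calculus.

## Appendix: Proofs

**Lemma 1.** *Let $\theta$ be pending on an open branch $\mathcal B$ of $\mathsf{ref}(\rho,T_L)$. If $\neg\xi\in X_1\theta$, then $\xi\notin\mathcal B$.*

*Proof.* Let $\neg\xi=\psi_j\theta$. If $\xi\in\mathcal B$, the instance $\theta$ of $\rho_j$ is active. Then $\mathcal B$ contains one of $X_2\theta,\dots,X_m\theta$, so $\theta$ is not pending. ∎

**Theorem 1.** *Let $T_L$ be constructively complete for $L$, with passive negated atoms. Let $\mathcal B$ be an open branch of $\mathsf{ref}(\rho,T_L)$ satisfying the syntactic condition and the term condition. Then $\mathcal I(\mathcal B)$ is an $L$-model reflecting $\mathcal B$.*

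*Proof.* Put
$$\mathcal B'=\mathcal B\cup\bigcup\{X_1\theta\mid\theta\text{ is pending on }\mathcal B\}.$$
By the syntactic condition and Lemma 1, every new literal is $\neg\xi$ for an $\mathcal L$-atom $\xi\notin\mathcal B$. By the term condition there are no new domain terms.

The set $\mathcal B'$ is a branch of $T_L$. Indeed, each application of a rule $\rho_j$ in the derivation of $\mathcal B$ is also an application of $\rho$. Each of the countably many pending instances is active from some finite stage on, so the steps adding the sets $X_1\theta$ can be interleaved with this derivation.

To see that $\mathcal B'$ is open, take an instance of a rule of $T_L$ that is active on $\mathcal B'$. Suppose a new literal $\neg\xi$ is among its premises. By passivity the rule is a default closure rule, so $\xi\in\mathcal B'$. This is impossible, since $\xi\notin\mathcal B$ and only negated literals were added. Hence the instance is active on $\mathcal B$. Either it has a denominator in $\mathcal B$, or it is a pending instance of $\rho$ and has its first denominator in $\mathcal B'$.

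As $T_L$ is constructively complete, $\mathcal I(\mathcal B')$ is an $L$-model reflecting $\mathcal B'\supseteq\mathcal B$. By (I2), $\mathcal I(\mathcal B')=\mathcal I(\mathcal B)$. ∎

**Theorem 2.** *Let $T_L$ be a generated calculus. Let $\mathcal B$ be an open branch of $\mathsf{ref}(\rho,T_L)$ satisfying the atomic rule refinement condition and the term condition. Then $\mathcal B$ is reflected in $\mathcal I(\mathcal B)$.*

*Proof.* Truth refers to $\mathcal I(\mathcal B)$. The $\mathcal L$-atoms and negated $\mathcal L$-atoms in $\mathcal B$ are true, by (I1) and the closure rules. Suppose $\mathcal B$ contains a false literal $\lambda$. It is about a compound formula $E$, and we choose it with $E$ minimal under $\prec$.

By (G3) and (G1), some generated rule has an instance $\theta$, with premise $\lambda$ or with no premise, in which every denominator contains a false literal. By (G2) and (G3), its parameters and all formulae that its conclusions are about are below $E$. Since every element is denoted by a term of $\mathcal B$, we can take $\theta$ to be an instance on $\mathcal B$, and it is active.

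By minimality, none of these false literals belongs to $\mathcal B$, so no denominator is contained in $\mathcal B$. As $\mathcal B$ is open, the rule must be $\rho$, and $\theta$ is pending. Again by minimality, the parameters of $\theta$ are reflected. The false literal in $X_1\theta$ is therefore $\neg\xi$ for a true $\mathcal L$-atom $\xi$. The term condition and (I1) give $\xi\in\mathcal B$, contradicting Lemma 1. ∎

**Corollary 1.** *Let $T_L$ be constructively complete for $L$. If the assumptions of Theorem 1, or those of Theorem 2, hold for every open branch of $\mathsf{ref}(\rho,T_L)$, then $\mathsf{ref}(\rho,T_L)$ is constructively complete for $L$.*

*Proof.* The first case is Theorem 1. In the second case every open branch is reflected by Theorem 2, so the guard is always met and the syntactic condition holds. Negated atoms are passive in a generated calculus, so Theorem 1 applies again. ∎
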